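# Distortion of AI Alignment Beyond Tabular Rewards: Only Quadratic Divergences Keep RLHF Decent

Claude

*Autonomous unpublished manuscript*

## Abstract

Oko et al. (2026) proved that RLHF with reward clipping has distortion $O(\beta)$ when preference data are sampled on-policy, where $\beta$ is the Bradley–Terry temperature. Their reward model has a free parameter for each of the $m$ alternatives. We show that this guarantee can fail once a single degree of freedom is removed, even if the reward class contains the utility of every user. With a linear reward model, on-policy RLHF can return the feasible policy of least average utility. Post-processing does not repair this. Under a constant KL budget, the best distortion achievable from the fitted rewards is $\Theta(\sqrt{\beta m}/\log m)$ for $m\ge\beta$, and we determine it up to constants for every $m$, $\beta$ and budget. We then show that an $f$-divergence constraint admits a bound independent of $m$ if and only if $f$ grows quadratically. Under a $\chi^2$ budget $\tau$, a clipped and normalized RLHF step has distortion $O(\sqrt{\beta(1+\tau)})$ for every linear class containing the average utility. For $\tau\le\beta$, this is optimal up to a constant among all algorithms.

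## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fits one reward model to the comparisons of many users and then optimizes it near a reference policy. When users disagree, the quality of the result can be measured by its *distortion*, the ratio of the best feasible average utility to the average utility obtained.

Gölz et al. (2025) showed that every method has distortion $\Omega(\beta)$ for Bradley–Terry (BT) users, and that RLHF can have distortion $e^{\Omega(\beta)}$. Oko et al. (2026) traced the exponential loss to mismatch between the data distribution $\mu$ and the reference policy $\pi_{\rm ref}$. For $\mu=\pi_{\rm ref}$ they proved an $O(\beta)$ bound with reward clipping, at every KL budget and for any number of alternatives. They concluded that fitting a single BT model to a diverse population does not in itself cause excess distortion.

Both analyses use a *tabular* reward, with one free value per alternative. A real reward model has far fewer parameters than there are completions, and its last layer is linear in a set of features. Even when these features express every user's utility exactly, the pooled comparisons need not follow a BT model. Shared parameters can then carry the resulting error from one alternative to another.

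*Does on-policy RLHF keep a bounded distortion when the reward model is not tabular? If not, what has to change?*

**Table 1.** On-policy distortion for $m\ge\beta$ and uniform $\mu$, with $\tau=1$ where there is a constraint. The $\Theta(\beta)$ entries are from Gölz et al. (2025) and Oko et al. (2026).

| Method and constraint | Tabular rewards | Linear rewards |
|---|---|---|
| Clipped RLHF, KL | $\Theta(\beta)$ | $\infty$ for large $\beta$ (Thm. 3.1) |
| Best use of the rewards, KL | $\Theta(\beta)$ | $\Theta(\sqrt{\beta m}/\log m)$ (Thms. 4.1, 5.1) |
| Best use of the rewards, unconstrained | $\Theta(\beta)$ | $\Theta(\sqrt{\beta m})$ (Thms. 4.1, 5.1) |
| Best use of the rewards, $\chi^2$ | $\Theta(\sqrt\beta)$ (Thms. 4.1, 5.4) | $\Theta(\sqrt\beta)$ (Thms. 4.1, 5.4) |

### 1.1 Our Contributions

There is no distribution mismatch in any of our results. In all lower bounds, every user's utility lies in the reward class.

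- Section 3 shows that the fitted reward can be a negative multiple of the average utility. RLHF then minimizes what it is meant to maximize.
- Section 4 gives a simple rule for turning fitted rewards into a policy. Its guarantee holds for every linear class that contains the average utility, whatever the dimension.
- Section 5.1 proves that this rule is optimal up to constants under a KL constraint, for all $m$, $\beta$ and $\tau$. The lower bound uses two user types and any number of features from $2$ to $m-2$. The remaining cases, $1$ and $m-1$, admit distortion $O(\beta)$.
- Sections 5.2 and 5.3 characterize the divergences that admit a bound independent of $m$, and give the optimal rate for $\chi^2$.
- Section 5.4 treats rules that also inspect the $d$ features. They have distortion at least $d-1$, while $d+1$ is achievable with no preference data.

### 1.2 Related Work

**Distortion with stochastic comparisons.** Distortion is due to Procaccia and Rosenschein (2006), and our model is that of Gölz et al. (2025) and Oko et al. (2026). Tabular BT rewards are ordered by Borda score (Siththaranjan et al., 2023), and Alipour and Goyal (2026) bound the distortion of Borda by $\beta\coth(\beta/2)$. Brodkey et al. (2026) extend the optimal guarantee of Nash learning to overlapping groups. These bounds do not cover a restricted reward class.

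**Linear social choice.** The closest negative results are axiomatic. Ge et al. (2024) show that linear rewards fitted to deterministic rankings can violate Pareto optimality. Hollender and Kraiczy (2026) extend this to polynomials and ReLU networks. In their construction the fitted reward points against both voters, and Theorem 3.1 is a cardinal counterpart for BT users. Wojtowicz et al. (2026) identify the noiseless limit of linear RLHF with random dictatorship, which has unbounded distortion for a signed notion of welfare. Ge et al. (2025) study the distortion of voting rules that receive rankings induced by linear utilities. We study bounded nonnegative utilities at a fixed temperature under a divergence constraint, and our lower bounds cover every post-processing of the reward.

**Choice of regularizer.** KL regularization is known to be too weak against heavy-tailed reward error (Kwa et al., 2024). The $\chi^2$ divergence has been proposed against statistical error (Huang et al., 2025) and against proxy rewards that are assumed to be correlated with the true reward (Laidlaw et al., 2025). Here the error comes from heterogeneity and persists with infinite data. We derive the correlation we need from the likelihood equations, and we prove that quadratic growth is necessary.

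## 2 Problem Setting

Let $A=\{1,\dots,m\}$ be the alternatives, and let $\mathcal D$ be a distribution over utility vectors $u\in[0,1]^A$. Write $\bar u=\mathbb E_{\mathcal D}[u]$ and $U(\pi)=\mathbb E_{x\sim\pi}[\bar u(x)]$, and assume $\bar u\not\equiv0$. Throughout, $\pi_{\rm ref}=\mu$ has full support and $\beta\ge1$. Inner products and norms are those of $L^2(\mu)$.

We use the function $T(z)=2\sigma(z)-1=\tanh(z/2)$, where $\sigma$ is the sigmoid. It is odd, increasing, $\frac12$-Lipschitz, and concave on $[0,\infty)$. We also use the constants
$$\kappa=\frac{\beta}{2T(\beta)}=\Theta(\beta),\qquad K=\frac{1+\kappa}{2\sqrt\kappa}=\Theta(\sqrt\beta).$$

**Generation of preference data.** Each sampled user compares one pair $x,y$ drawn independently from $\mu$, and prefers $x$ with probability $\sigma(\beta(u(x)-u(y)))$. Let $p(x\succ y)$ be the average of this probability over users, and let $M(x,y)=2p(x\succ y)-1$ be the margin. Like Oko et al., we work in the infinite-sample limit.

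**Reward estimation.** A *reward class with $d$ features* is a linear space $V\subseteq\mathbb R^A$ of dimension $d+1$ that contains the constants. The tabular case is $d=m-1$. An instance is *realizable* if every user's utility lies in $V$. The fitted reward is
$$r\in\arg\max_{v\in V}\ \mathbb E_{x,y\sim\mu}\big[p(x\succ y)\log\sigma(v(x)-v(y))\big].$$
Modulo constants, the objective is strictly concave and tends to $-\infty$ at infinity. So $r$ exists and is unique up to a constant, which we ignore.

Define the *score* of a vector $v$, and that of the population, by
$$S_v(x)=\mathbb E_{y\sim\mu}T(v(x)-v(y)),\qquad s(x)=\mathbb E_uS_{\beta u}(x)=\mathbb E_{y\sim\mu}M(x,y).$$
Scores have mean zero. Writing $\Delta v=v(x)-v(y)$, antisymmetry gives
$$\langle v,s\rangle=\tfrac12\mathbb E[\Delta v\,M],\qquad \langle v,S_{v'}\rangle=\tfrac12\mathbb E[\Delta v\,T(\Delta v')].\tag{1}$$

**Lemma 2.1.** *A vector $r\in V$ is the fitted reward if and only if $s-S_r\perp V$. Moreover, $\langle v-v',S_v-S_{v'}\rangle>0$ unless $v-v'$ is constant.*

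*Proof.* The derivative of the concave objective at $r$ in direction $v$ is $\frac12\langle v,s-S_r\rangle$. The second claim follows from (1), because $T$ is strictly increasing. ∎

**Policy optimization.** Let $f:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $f(1)=0$. A policy is *feasible* if $D_f(\pi\|\mu)=\mathbb E_\mu f(\pi/\mu)\le\tau$, where $\tau>0$. KL corresponds to $f(z)=z\log z-z+1$ and $\chi^2$ to $f(z)=(z-1)^2$. Recall that $\mathrm{KL}\le\chi^2$. For KL we also allow $\tau=\infty$, the *social choice setting*. We call $f$ *quadratic* if
$$0<\liminf_{z\to\infty}f(z)/z^2\le\limsup_{z\to\infty}f(z)/z^2<\infty.$$

The policy $\pi_{\rm RLHF}$ maximizes $\mathbb E_\pi r$ over feasible policies. More generally, a *reward-based rule* is any map from $(r,\mu,\beta,\tau)$ to a feasible policy. This includes clipping, other reward transformations, early stopping and best-of-$n$ sampling. A randomized rule is identified with its mean output.

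**Distortion.** We set $\mathsf{Dist}(\pi)=\sup_{\pi'\text{ feasible}}U(\pi')/U(\pi)$. The KL bounds are expressed through
$$\tau_0=\min\{\tau,1\},\qquad N=2+m\tau_0,\qquad \Lambda=\min\Big\{1,\frac{1+\tau}{\log N}\Big\}.$$

## 3 Warm-up: Exact Reward Maximization

We begin with RLHF as it is usually defined.

**Theorem 3.1.** *There are realizable instances with uniform $\mu$ on which $r=w\bar u$ with $w<0$, so that $\pi_{\rm RLHF}$ has the least average utility of any feasible policy. They can be chosen in either of two ways.*

*(a) For any $\beta\ge1$ and $R>0$, with $d=3$, with $\max r-\min r>R$, and with infinite distortion in the social choice setting.*

*(b) For any integer $k\ge16$ and $\beta\ge3k^2$, with $d=k$ and $m=k^2$, and with infinite distortion under both KL and $\chi^2$ for every $\tau\ge16/k$.*

*After indifferent users are added, the distortion remains infinite under the reward clipping of Oko et al.*

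**Large reward gaps need not indicate a large $\beta$.** Oko et al. (Lemma B.1) prove that a tabular reward has range at most $\beta$, and their Section 6.1 uses this to estimate $\beta$ from trained reward models. Part (a) shows that no such bound holds for linear classes.

*Proof overview.* Each user has a favorite niche alternative. A compromise has lower average utility than the niche alternatives, but it beats them because comparisons saturate. Symmetry forces the fit to be a multiple of $\bar u$, so it can explain these wins only with a negative slope. An alternative that is worthless to everyone then receives the highest reward. Appendix B has the full proof.

## 4 AI Alignment Setting

By Theorem 3.1(b), exact maximization is unsafe even in a $\chi^2$ ball. We therefore control the size of the step. Let $\psi=\max\{S_r,0\}$ be the fitted winning margin against the reference, clipped at zero. Let $\hat\psi=\psi/\|\psi\|$, or $\hat\psi=0$ if $\psi=0$. For $\eta\in(0,1]$, define
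$$\pi_\eta(x)=\mu(x)\,\frac{1+\eta\hat\psi(x)}{1+\eta\,\mathbb E_\mu\hat\psi}.\tag{2}$$
This rule is reward-based and does not use $\beta$. It maximizes $\mathbb E_\pi\hat\psi-\lambda\chi^2(\pi\|\mu)$ for $\lambda=(1+\eta\mathbb E_\mu\hat\psi)/(2\eta)$. It is thus $\chi^2$-regularized RLHF on a monotone transform of $r$.

**Theorem 4.1.** *Suppose that $\bar u\in V$.*

*(a) Under a KL constraint with uniform $\mu$ and $\eta=\sqrt{\tau_0}$, the policy $\pi_\eta$ is feasible and*
$$\mathsf{Dist}(\pi_\eta)\le\Lambda\min\{8N,\ 31K\sqrt N\}.$$
*For general $\mu$, the same holds with $m$ replaced by $1/\min_x\mu(x)$.*

*(b) Under a $\chi^2$ constraint with $\eta=\sqrt{\tau_0}$, the policy $\pi_\eta$ is feasible and*
$$\mathsf{Dist}(\pi_\eta)\le(1+\eta)\max\{1.18K,\ 1+2K\sqrt\tau\}=O\big(\sqrt{\beta(1+\tau)}\big).$$

*(c) For quadratic $f$, there are $\eta$ and $C$ depending only on $f$ and $\tau$ such that $\pi_\eta$ is feasible and $\mathsf{Dist}(\pi_\eta)\le C\sqrt\beta$.*

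**What is required of the reward model.** Individual utilities need not lie in $V$, and the proof uses the likelihood equations only in the directions $r$ and $\bar u$. It therefore applies at any stationary point of a network with a linear last layer, provided $\bar u$ is an affine function of the last-layer features.

**One feature is safe.** For realizable instances with $d=1$, ordinary RLHF has distortion at most $\kappa$ (Proposition A.2).

### 4.1 Proof Overview of Theorem 4.1

Oko et al. compare the reward with an *effective utility*, one alternative at a time. Theorem 3.1 rules out such a pointwise comparison. We instead use a smooth effective utility, $h(x)=\mathbb E_uT(\beta u(x))$, and compare in $L^2(\mu)$.

**Lemma 4.2.** *If $\bar u\in V$, then $\|\bar u\|\le K\big(1.18\langle\bar u,\hat\psi\rangle+2U(\mu)\big)$.*

The likelihood equation in direction $\bar u$ shows that $\psi$ is nearly as well aligned with $\bar u$ as $h$ is. The equation in direction $r$ gives $\|\psi\|\le1.18\|h\|$. Finally, $h/\bar u$ varies by a factor of at most $\kappa$, so the cosine of the angle between $h$ and $\bar u$ is at least $1/K$. The theorem follows by bounding the utility of feasible policies in terms of $\|\bar u\|$. Appendix A has the details.

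## 5 Lower Bounds

All results of this section are proved in Appendix C.

### 5.1 Lower Bound under the KL Constraint

Theorem 4.1(a) is tight in every regime.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $\beta\ge1$, let the KL budget be $\tau\in(0,\infty]$, let $2\le d\le m-2$, and let $\mu$ be uniform. For every reward-based rule, there is a realizable instance with two user types and $d$ features on which the distortion is at least*
$$c_0\,\Lambda\min\{N,\sqrt{\beta N}\}.$$

The proof rests on an instance in which a small minority drives the fitted weight of the majority to exactly zero. Partition $A$ into four groups, and define vectors $v_1,v_2$ as follows.

| Group | $o$ | $a$ | $b$ | $g$ |
|---|---|---|---|---|
| $\mu$-mass | $1-3\alpha-\delta$ | $\alpha$ | $2\alpha$ | $\delta$ |
| $v_1$ (minority) | $0$ | $1$ | $1/2$ | $0$ |
| $v_2$ (majority) | $0$ | $\varepsilon$ | $0$ | $\gamma$ |

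**Lemma 5.2.** *Let $\alpha,\delta\in(0,\frac1{20}]$, $\varepsilon\in(0,10^{-3}]$ and $\gamma\in(0,\beta]$ satisfy*
$$\delta\gamma\min\{\gamma,1\}\le\alpha\varepsilon^2.\tag{3}$$
*There are $p\in(0,500\varepsilon)$ and $w\in(0,1)$, depending only on $\alpha,\delta,\varepsilon,\gamma$, with the following property. If $\beta u=v_1$ with probability $p$ and $\beta u=v_2$ otherwise, then the fitted reward in $\mathrm{span}(1,v_1,v_2)$ is $wv_1$.*

*Proof overview.* Because $T$ is concave, the minority's margin for $a$ over $o$ is less than twice its margin for $b$ over $o$. A small multiple of $v_1$ therefore overrates $a$. The fit can correct this by lowering the weight of $v_2$, at the price of underrating $g$. Condition (3) says that $g$ is rare enough for this price to be worth paying. The reward of $g$ then equals that of the worthless group $o$.

The fitted reward here is a positive multiple of a user's utility and has range below one. Restricting the fit to bounded nonnegative combinations of user utilities would therefore not help.

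### 5.2 Only Quadratic Divergences Work

**Theorem 5.3.** *Fix $\beta\ge1$ and $\tau\in(0,\infty)$. If $f$ is not quadratic, then every reward-based rule has unbounded distortion over realizable instances with two user types, two features and uniform $\mu$.*

With Theorem 4.1(c), this is a characterization. It excludes KL, reverse KL, total variation and Hellinger. It also excludes divergences that grow faster than $\chi^2$, such as $f(z)=|z-1|^3$. So the guarantee for $\chi^2$ is not explained by its feasible set being small.

The reason is that, for $\gamma\le1$, condition (3) lets one group hide another of comparable $L^2$ weight, whichever of the two is rarer. Only a quadratic constraint values all such groups comparably.

### 5.3 Algorithm Independent Lower Bound for $\chi^2$

**Theorem 5.4.** *Consider a $\chi^2$ budget $\tau\in(0,\infty)$.*

*(a) Any algorithm whose output depends on $\mathcal D$ only through the win probabilities has worst-case distortion at least $\max\{K,\frac12\min\{\kappa,\sqrt{\kappa\tau}\}\}$, even with tabular rewards.*

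*(b) Any reward-based rule has worst-case distortion $\Omega(\sqrt{\beta(1+\tau)})$ over realizable instances.*

Hence $\pi_\eta$ is optimal up to a constant among reward-based rules for every $\tau$, and among all algorithms for $\tau\le\beta$. As $\tau\to0$, that constant is at most $1.18$. Part (a) adapts the indistinguishable instances of Gölz et al. (Theorem 3) and Oko et al. (Theorem 5.2).

### 5.4 Rules That Know the Features

A rule that inspects the features can hedge against the instances above. In the worst case, however, the fitted reward then adds almost nothing.

**Theorem 5.5.** *Fix $\beta\ge1$, $d\ge2$ and a KL budget $\tau\in(0,\infty]$. Over realizable instances with $d$ features, every rule that maps $(V,r,\mu,\beta,\tau)$ to a feasible policy has worst-case distortion at least $d-1$. Some rule that ignores $r$ has distortion at most $d+1$.*

## 6 Discussion and Practical Implications

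On-policy data suffice for $O(\beta)$ distortion when rewards are tabular. With shared parameters, maximum likelihood controls the reward only in an $L^2(\mu)$ sense, and the policy constraint has to match that geometry. Under KL, the best reward-based guarantee is polynomial in $1/\min_x\mu(x)$, which for a language model is exponential in the completion length.

Our results have limits. The $\chi^2$ guarantee is relative to the best policy in the $\chi^2$ ball, which is a weaker benchmark than the KL ball of the same radius. The lower bounds concern worst-case features, and we have not optimized their constants or tested whether similar features arise in practice. They also leave intact the $O(\beta)$ guarantee of Nash learning with the full matrix of win probabilities. Two questions remain open.

- **Which features are safe under KL?** Theorem 5.1 uses a rare alternative with an outlying feature value. A tail condition on $V$ may restore a bound independent of $m$.
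- **Can data collection help?** Deliberately oversampling such alternatives introduces mismatch, but it may reduce distortion when rewards are not tabular.

## A Proof of Upper Bounds

### A.1 Proof of Lemma 4.2

**Step 1: margins and effective utility.** For $z,z'\ge0$,
$$T(z)-2T(z')\le T(z-z')\le T(z).$$
The right inequality is monotonicity. For $z\ge z'$, the left one follows from subadditivity of $T$ on $[0,\infty)$. For $z<z'$, we have $T(z-z')\ge-T(z')\ge T(z)-2T(z')$. Averaging over users gives
$$h(x)-2h(y)\le M(x,y)\le h(x).\tag{4}$$

**Step 2: direction $\bar u$.** By (4), $s\ge h-2\|h\|$ pointwise. Since $\bar u\ge0$ and $\bar u\in V$, Lemma 2.1 gives
$$\langle\bar u,h\rangle-2\|h\|U(\mu)\le\langle\bar u,s\rangle=\langle\bar u,S_r\rangle\le\|\psi\|\langle\bar u,\hat\psi\rangle.\tag{5}$$

**Step 3: direction $r$.** We use the standard maximum-entropy property of logistic regression. On $[-1,1]$, let
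$$H(q)=(1+q)\log(1+q)+(1-q)\log(1-q)=\sum_{j\ge1}\frac{q^{2j}}{j(2j-1)}.$$
Then $H$ is convex, $H'(T(z))=z$, and $q^2\le H(q)\le(2\log2)q^2$. By convexity,
$$H(M)\ge H(T(\Delta r))+\Delta r\,(M-T(\Delta r)).$$
The last term has expectation $2\langle r,s-S_r\rangle=0$. Hence $\mathbb E[T(\Delta r)^2]\le(2\log2)\mathbb E[M^2]$.

Both $T(\Delta r)$ and $M$ are antisymmetric, so their positive parts carry half of their second moments. Jensen's inequality and (4) now give
$$\|\psi\|^2\le\mathbb E[T(\Delta r)_+^2]\le(2\log2)\,\mathbb E[M_+^2]\le(2\log2)\|h\|^2.$$
Thus $\|\psi\|\le1.18\|h\|$.

**Step 4: the angle.** This step is Cassels' inequality. Concavity of $T$ gives $T(\beta)\bar u\le h\le\frac\beta2\bar u$. So $\tilde h=h/T(\beta)$ satisfies $(\tilde h-\bar u)(\kappa\bar u-\tilde h)\ge0$, and
$$(1+\kappa)\langle\bar u,\tilde h\rangle\ge\|\tilde h\|^2+\kappa\|\bar u\|^2\ge2\sqrt\kappa\,\|\tilde h\|\|\bar u\|.$$
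That is, $\|\bar u\|\|h\|\le K\langle\bar u,h\rangle$. Insert (5) and Step 3, and divide by $\|h\|>0$. ∎

### A.2 The Size of a KL Ball

**Lemma A.1.** *Suppose that $\mu\ge1/m$ and $\mathrm{KL}(\pi\|\mu)\le\tau$. Put $L=\pi/\mu$ and $\tilde L=L\mathbf 1\{L>e^2\}$. Then*
$$\mathbb E_\mu\tilde L\le\tau_0,\qquad \max L\le4\Lambda N,\qquad \|\tilde L\|\le4\Lambda\sqrt{N\tau_0}.$$

*Proof.* For $z\ge e^2$ we have $z\log z-z+1\ge\frac12z\log z$. So $\mathbb E_\mu[\tilde L\log\tilde L]\le2\tau$, with $0\log0=0$. Together with $\mathbb E_\mu L=1$, this gives the first claim.

Let $\ell=\max L$ and $\ell^*=4\Lambda N$. Since $\Lambda N\ge\min\{N,N/\log N\}\ge\max\{2,\sqrt N\}$, we have $\ell^*\ge\max\{e^2,\sqrt N\}$. For the second claim we may therefore assume $\ell>\max\{e^2,\sqrt N\}$. Then
$$\ell\le m\,\mathbb E_\mu\tilde L\le N,\qquad \tfrac12\ell\log N\le\ell\log\ell\le2m\tau\le2(1+\tau)N.$$
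These two bounds give $\ell\le\ell^*$.

For the third claim, first note that $\|\tilde L\|^2\le\ell^*\tau_0$. Since $z/\log z$ increases for $z\ge e$, we also have
$$\|\tilde L\|^2\le\frac{2\tau\ell^*}{\log\ell^*}\le\frac{4\tau_0(1+\tau)\ell^*}{\log N}.$$
Together these give $\|\tilde L\|^2\le4\tau_0\Lambda\ell^*=16\Lambda^2N\tau_0$. ∎

### A.3 Proof of Theorem 4.1

The denominator in (2) lies in $[1,1+\eta]$. Writing $\Gamma=\langle\bar u,\hat\psi\rangle\ge0$, we obtain
$$\chi^2(\pi_\eta\|\mu)\le\eta^2,\qquad \pi_\eta\ge\frac\mu2,\qquad U(\pi_\eta)\ge\frac{U(\mu)+\eta\Gamma}{1+\eta}.\tag{6}$$
With Lemma 4.2, this gives
$$U(\mu)\le2U(\pi_\eta),\qquad \eta\|\bar u\|\le4K\,U(\pi_\eta).\tag{7}$$
Feasibility in (a) and (b) follows from (6). Let $\pi$ be any feasible policy.

**(a)** By Lemma A.1 and (7), $U(\pi)\le4\Lambda N\,U(\mu)\le8\Lambda N\,U(\pi_\eta)$. Also,
$$U(\pi)\le e^2U(\mu)+\|\tilde L\|\|\bar u\|\le(15+16K\Lambda\sqrt N)\,U(\pi_\eta).$$
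The claim follows because $K\Lambda\sqrt N\ge1$.

**(b)** By Cauchy–Schwarz and Lemma 4.2,
$$U(\pi)\le U(\mu)+\sqrt\tau\|\bar u\|\le(1+2K\sqrt\tau)U(\mu)+1.18K\sqrt\tau\,\Gamma.$$
Whether $\tau\le1$ or $\tau>1$, this is at most $\max\{1.18K,1+2K\sqrt\tau\}\,(U(\mu)+\eta\Gamma)$. Now apply (6).

**(c)** Since $f$ is locally Lipschitz on $(0,\infty)$ and grows at most quadratically, there is $C'$ with $f(z)\le C'(|z-1|+(z-1)^2)$ for all $z\ge\frac12$. By (6), $D_f(\pi_\eta\|\mu)\le2C'\eta$. So $\eta=\min\{1,\tau/(2C')\}$ gives a feasible policy.

There are also $c',z_0>0$ with $f(z)\ge c'z^2$ for $z>z_0$. Splitting $\pi/\mu$ at $z_0$ gives $U(\pi)\le z_0U(\mu)+\sqrt{\tau/c'}\,\|\bar u\|$. Now apply (7). ∎

### A.4 One Feature

**Proposition A.2.** *On realizable instances with $d=1$, $\mathsf{Dist}(\pi_{\rm RLHF})\le\kappa$.*

*Proof.* Write $V=\mathrm{span}(1,\phi)$ with $\min\phi=0$ and $\max\phi=1$. A user with slope $\theta\in[-1,1]$ has $u=\min u+\theta_+\phi+\theta_-(1-\phi)$. By (1), $\langle\phi,S_{\beta u}\rangle$ has the sign of $\theta$, and its absolute value is between $1$ and $\kappa$ times $T(\beta)|\theta|\operatorname{Var}_\mu\phi$. By Lemma 2.1, the slope of $r$ has the sign of $\langle\phi,s\rangle$.

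If $\mathbb E\theta_+>\kappa\,\mathbb E\theta_-$, both $r$ and $\bar u$ have positive slope, so RLHF is optimal. The case $\mathbb E\theta_->\kappa\,\mathbb E\theta_+$ is symmetric. In the remaining case, all values of $\bar u$ are within a factor $\kappa$ of each other. ∎

## B Proof of Theorem 3.1

Take $k$ niche groups of mass $\nu/k$ each, a compromise group of mass $\nu$, and a null group of mass $\zeta=1-2\nu>0$. Rational masses can be realized with uniform $\mu$. There are $k$ equally likely user types. Type $i$ has utility $u_i$ equal to $1$ on niche group $i$, to $\theta\in(0,1/k)$ on the compromise group, and to $0$ elsewhere. Let $V=\mathrm{span}(1,u_1,\dots,u_k)$.

Normalize $r$ to vanish on the null group, so that $r=\sum_iw_iu_i$. By symmetry and uniqueness the $w_i$ are equal, and hence $r=w\bar u$. By Lemma 2.1, $w$ solves
$$\langle\bar u,S_{w\bar u}\rangle=\langle\bar u,s\rangle,\tag{8}$$
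whose left side is odd and strictly increasing in $w$.

The margin of the compromise over a niche alternative is
$$M^*=\tfrac{k-1}kT(\beta\theta)-\tfrac1kT(\beta(1-\theta)).$$
By (1),
$$\langle\bar u,s\rangle=\zeta\nu\Big(\frac{T(\beta)}{k^2}+\theta T(\beta\theta)\Big)-\nu^2\Big(\frac1k-\theta\Big)M^*,$$
$$\langle\bar u,S_{w\bar u}\rangle=\zeta\nu\Big(\frac{T(w/k)}{k}+\theta T(w\theta)\Big)+\nu^2\Big(\frac1k-\theta\Big)T\Big(w\Big(\frac1k-\theta\Big)\Big).$$

**(a)** Let $k=3$. As $\theta\uparrow\frac13$, $3M^*$ tends to $2T(\beta/3)-T(2\beta/3)$, which is positive by strict concavity. Fix $\theta<\frac13$ with $M^*>T(R(1-3\theta))$. For small $\zeta$ we then have $\langle\bar u,s\rangle<\langle\bar u,S_{-3R\bar u}\rangle$, so $w<-3R$. The range of $r$ is $|w|/3>R$, and only null alternatives maximize $r$.

**(b)** Let $\nu=4/k$ and $\theta=1/k^2$. These masses are realized with $m=k^2$. Since $T(\beta\theta)\ge T(3)>0.9$, we have $M^*\ge\frac{15}{16}\cdot0.9-\frac1{16}>0.78$. Therefore
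$$\langle\bar u,s\rangle\le\frac{\nu}{k^2}\Big(2-4\cdot\frac{15}{16}\cdot0.78\Big)<0,$$
and $w<0$. Conditioning $\mu$ on the null group gives $\mathrm{KL}\le\chi^2=8/(k-8)\le16/k$. This policy is feasible, so every reward maximizer is supported on the null group and has utility zero.

**Clipping.** Oko et al. clip $r$ to $[r_{\min},r_{\min}+2c]$, where $0<c\le\frac1{316}$ and $\mathbb E_{y\sim\mu}\sigma(r_{\min}-r(y))=\frac12-\frac{c^3}{16}$. Replace all but a fraction $p$ of the users by users with $u\equiv0$. Keeping $\bar u$ for the original average, this multiplies the right side of (8) by $p$. Hence $w<0$, and $w\to0$ as $p\to0$. In this limit $r_{\min}\to\sigma^{-1}(\frac12-\frac{c^3}{16})\in(-c,0)$. For small $p$, no reward is clipped. ∎

## C Proof of Lower Bounds

### C.1 Proof of Lemma 5.2

All vectors below are constant on groups. For each $p\in[0,500\varepsilon]$, we choose $w$ so that the residual
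$$\rho=pS_{v_1}+(1-p)S_{v_2}-S_{wv_1}$$
is orthogonal to $v_1$. We then show that $\langle v_2,\rho\rangle$ changes sign as $p$ varies.

**Step 1: scores.** Direct computation gives
$$S_{wv_1}(o)=S_{wv_1}(g)=-\alpha T(w)-2\alpha T(w/2),$$
$$S_{wv_1}(a)=(1-3\alpha)T(w)+2\alpha T(w/2),\qquad S_{wv_1}(b)=(1-4\alpha)T(w/2).$$
Put $\bar\gamma=\min\{\gamma,1\}$. By (3), $(\delta\bar\gamma)^2\le\delta\alpha\varepsilon^2$, so $\delta\bar\gamma\le\varepsilon/20$. Using $T(\gamma)\le\bar\gamma$ and $0.46\varepsilon\le T(\varepsilon)\le\varepsilon/2$, we get
$$S_{v_2}(o)=S_{v_2}(b)=-\alpha T(\varepsilon)-\delta T(\gamma)\in[-0.075\varepsilon,\,0],$$
$$S_{v_2}(a)=(1-\alpha-\delta)T(\varepsilon)+\delta T(\varepsilon-\gamma)\in[0.36\varepsilon,\,0.5\varepsilon].$$

**Step 2: choice of $w$.** We have $\langle v_1,\rho\rangle=\alpha(\rho(a)+\rho(b))$. This vanishes exactly when
$$\Psi(w)=p\Psi(1)+(1-p)\big(S_{v_2}(a)+S_{v_2}(b)\big),$$
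where $\Psi(w)=(1-3\alpha)T(w)+(1-2\alpha)T(w/2)$. The function $\Psi$ is strictly increasing and is concave on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(1)>\frac12$. The right side is therefore positive and at most $(p+\varepsilon)\Psi(1)\le\Psi(p+\varepsilon)$. So there is a unique solution $w\in(0,p+\varepsilon]$, and it is continuous in $p$.

**Step 3: $p=0$.** The vector $v_2-wv_1$ takes different values on $o$ and $g$. By Lemma 2.1,
$$\langle v_2,\rho\rangle=\langle v_2-wv_1,\ S_{v_2}-S_{wv_1}\rangle>0.$$

**Step 4: $p=500\varepsilon$.** Let $Q(v)=v(a)-2v(b)+v(o)$. By Step 1, $Q(S_{wv_1})=-(1-4\alpha)\,\omega(w)$, where
$$\omega(w)=2T(w/2)-T(w)=\frac{2\tanh^3(w/4)}{1+\tanh^2(w/4)}\le\frac{w^3}{32}.$$
Here $\omega(1)>0.027$. Since $w\le501\varepsilon\le0.501$, we also have $\omega(w)<4\varepsilon$. The Lipschitz bound on $T$ gives $Q(S_{v_2})=S_{v_2}(a)-S_{v_2}(o)\le\varepsilon/2$. Hence
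$$Q(\rho)\le-0.8\,(13.5-4)\varepsilon+0.5\varepsilon=-7.1\varepsilon.$$

Let $J=\rho(g)-\rho(o)=(1-p)(S_{v_2}(g)-S_{v_2}(o))$. Then $0\le J\le\min\{\gamma/2,2\}\le2\bar\gamma$. Since $\rho$ has mean zero and $\rho(b)=-\rho(a)$,
$$\rho(o)=\frac{\alpha\rho(a)-\delta J}{1-3\alpha}.$$
Substituting this into $Q(\rho)=3\rho(a)+\rho(o)$ and using $\delta J\le\varepsilon/10$, we obtain
$$\Big(3+\frac\alpha{1-3\alpha}\Big)\rho(a)=Q(\rho)+\frac{\delta J}{1-3\alpha}\le-6.9\varepsilon.$$
The coefficient on the left is below $3.1$, so $\rho(a)<-2\varepsilon$. It follows that $\rho(o)<0$ and $\rho(g)\le2\bar\gamma$. By (3),
$$\langle v_2,\rho\rangle=\alpha\varepsilon\rho(a)+\delta\gamma\rho(g)<-2\alpha\varepsilon^2+2\delta\gamma\bar\gamma\le0.$$

By continuity, some $p\in(0,500\varepsilon)$ makes $\rho$ orthogonal to $1$, $v_1$ and $v_2$. Lemma 2.1 completes the proof. ∎

### C.2 Hiding the Good Alternatives

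**Lemma C.1.** *Take parameters as in Lemma 5.2, with $\mu$ uniform, $\alpha m$ and $\delta m$ integers, and $2\le d\le m-2$. For every reward-based rule, there is a realizable instance with two user types and $d$ features on which the rule's output $\pi$ and every policy $\pi'$ satisfy*
$$\beta U(\pi)\le501\varepsilon\,\pi(a\cup b)+2\delta\gamma,\qquad \beta U(\pi')\ge\tfrac12\gamma\,\pi'(g).$$

*Proof.* Fix the groups $a$ and $b$. The vector $wv_1$ does not depend on how the remaining alternatives are split into $o$ and $g$. Let $\pi$ be the rule's output on this vector, and let $g$ consist of the $\delta m$ remaining alternatives that are least likely under $\pi$. Then $\pi(g)\le\delta/(1-3\alpha)\le2\delta$.

We have $\beta\bar u=0$ on $o$, $\beta\bar u\le501\varepsilon$ on $a\cup b$, and $\beta\bar u\in[\gamma/2,\gamma]$ on $g$. This gives both inequalities.

The space $\rho^\perp$ has dimension at least $m-1$ and contains $\mathrm{span}(1,v_1,v_2)$. Choose $V$ of dimension $d+1$ between these two spaces. By Lemma 2.1, the fitted reward in $V$ is still $wv_1$. ∎

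### C.3 Proof of Theorem 5.1

Let $N_0=4\cdot10^7$. If $N\le N_0$, the claim holds with $c_0\le1/N_0$, because distortion is at least one. Otherwise, take
$$\alpha=\frac{\lfloor m\tau_0/20\rfloor}m,\qquad\delta=\frac1m,\qquad\gamma=\min\Big\{\beta,\frac N{N_0}\Big\},\qquad\varepsilon=\sqrt{\frac{40\gamma}N}.$$
Then $\varepsilon\le10^{-3}$ and $\alpha m\ge N/40$, so Lemma C.1 applies.

By Lemma A.1, $\pi(a\cup b)\le3e^2\alpha+\tau_0\le3\tau_0$. Also $\delta\le2\tau_0/N$ and $\gamma\le N$. Hence
$$\beta U(\pi)=O\big(\tau_0\sqrt{\gamma/N}\big).$$

Let $q=\tau_0\Lambda/2$, so that $1\le mq\le N$. Let $\pi'$ put mass $q$ on the single alternative $g$ and spread the rest uniformly. Its density is at most one outside $g$, so
$$\mathrm{KL}(\pi'\|\mu)\le q\log N\le\tau_0(1+\tau)/2\le\tau.$$
Moreover, $\beta U(\pi')\ge\gamma\tau_0\Lambda/4$. The distortion is therefore $\Omega(\Lambda\sqrt{\gamma N})=\Omega(\Lambda\min\{N,\sqrt{\beta N}\})$. ∎

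### C.4 Proof of Theorem 5.3

Implied constants in this proof depend only on $f$ and $\tau$. Put $F(z)=f(z)+z$. By convexity, $F(z)/z$ is nondecreasing on $[1,\infty)$.

For every $n\ge20$, there are $y,z\ge n$ with
$$\frac{F(z)}{z^2}\le\frac1n\cdot\frac{F(y)}{y^2}.\tag{9}$$
Indeed, if $\liminf f(z)/z^2=0$, take $y=n$ and a suitable large $z$. If $\limsup f(z)/z^2=\infty$, take $z=n$ and a suitable large $y$.

Set $\alpha=1/\lceil F(y)\rceil$, $\delta=1/\lceil F(z)\rceil$ and $m=1/(\alpha\delta)$. Choose positive $\gamma\le1$ and $\varepsilon\le10^{-3}$ with $\delta\gamma^2=\alpha\varepsilon^2$, and apply Lemma C.1 with $d=2$.

The density $L=\pi/\mu$ satisfies $\mathbb E_\mu F(L)\le1+\tau$, and $L\le y+yF(L)/F(y)$ pointwise. Hence $\pi(a\cup b)\le(5+2\tau)\alpha y$.

Next, mix $\mu$ with $\mu(\cdot\mid g)$, giving the latter weight $\delta(z-1)/2\le\frac12$. The resulting density lies in $[1,z]$ on $g$ and in $[\frac12,1]$ elsewhere. Its divergence is thus at most $\delta f(z)+f(\frac12)\le1+f(\frac12)$. By convexity, multiplying the weight by $\min\{1,\tau/(1+f(\frac12))\}$ gives a feasible $\pi'$ with $\pi'(g)=\Omega(\delta z)$.

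Combining these bounds with (9),
$$\frac{U(\pi)}{U(\pi')}=O\Big(\frac{\varepsilon\alpha y+\delta\gamma}{\gamma\delta z}\Big)=O\Big(\frac{y\sqrt\alpha}{z\sqrt\delta}+\frac1z\Big)=O(n^{-1/2}).$$
Let $n\to\infty$. ∎

### C.5 Proof of Theorem 5.4

**(a)** Let $\mu$ be uniform, and take sets $G\subset E\subseteq A$ of masses $q\alpha$ and $\alpha$. Irrational values below are approached by rational ones. A fraction $p$ of users has utility $\mathbf 1_G$ and the rest have $\varepsilon\mathbf 1_{E\setminus G}$, where $pT(\beta)=(1-p)T(\beta\varepsilon)$. Then
$$M(x,y)=pT(\beta)\big(\mathbf 1_E(x)-\mathbf 1_E(y)\big),$$
so the output $\pi$ does not depend on $G$. Choose $G$ with $\pi(G)\le q\pi(E)$.

As $\varepsilon\to0$, the vector $\bar u/((1-p)\varepsilon)$ tends to $\kappa\mathbf 1_G+\mathbf 1_{E\setminus G}$. We compute ratios using this limit in place of $\bar u$. It gives
$$U(\pi)\le(q\kappa+1-q)\,\pi(E).$$

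First take $q=1/(1+\kappa)$. Then $q\kappa+1-q=2\kappa/(1+\kappa)$ and $\|\bar u\|^2=\alpha\kappa$. Cauchy–Schwarz gives $\pi(E)\le\alpha+\sqrt{\tau\alpha}$. The policy proportional to $\mu\,(1+\sqrt\tau\,\bar u/\|\bar u\|)$ is feasible and has utility at least $\sqrt{\tau\alpha\kappa}/(1+\sqrt{\tau\alpha})$. As $\alpha\to0$, the resulting lower bound tends to $K$.

Next take $\alpha=1$ and $q=1/\kappa$, so that $U(\pi)\le2$. Mixing $\mu$ with $\mu(\cdot\mid G)$ at weight $\lambda=\min\{1,\sqrt{\tau q}\}$ gives $\chi^2\le\lambda^2/q\le\tau$. This policy has utility at least $\lambda\kappa=\min\{\kappa,\sqrt{\kappa\tau}\}$.

**(b)** Part (a) gives $\Omega(\sqrt\beta)$. For the remaining term, apply Lemma C.1 with $\alpha=\frac1{20}$, $\delta=1/m$, $\gamma=\beta$ and $\varepsilon=\sqrt{20\beta/m}$, where $m$ is a large multiple of $20$. Then $\beta U(\pi)=O(\sqrt{\beta/m})$. Mixing $\mu$ with the point mass on $g$ at weight $\sqrt{\tau/m}$ is feasible, so the distortion is $\Omega(\sqrt{\beta\tau})$. ∎

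### C.6 Proof of Theorem 5.5

**Upper bound.** Write $V=\mathrm{span}(1,\phi_1,\dots,\phi_d)$. The vectors $(\mathbb E_\pi\phi_i)_{i\le d}$ of feasible policies form a compact convex set, on which $U$ is affine and nonnegative. Output a policy that is mapped to the centroid of this set.

The Minkowski–Radon theorem (Bonnesen and Fenchel, 1934) states that an affine function $\ell$ on an $n$-dimensional convex body with centroid $z$ satisfies $\ell(z)-\min\ell\ge(\max\ell-\min\ell)/(n+1)$. Since $n\le d$, the distortion is at most $d+1$.

**Lower bound.** We build $d-1$ populations with the same $V$, the same $\mu$, and fitted reward $r\equiv0$. Asymptotics are for $\varepsilon\to0$, with $d,\beta,\tau$ fixed.

The alternatives are $b_0,\dots,b_d$ and $g_1,\dots,g_{d-1}$. Each $g_j$ has mass $\varepsilon^2$, each $b_i$ with $i\ge1$ has mass $1/(d+1)$, and $b_0$ has the rest. Define
$$\xi(b_i)=\xi_i=\frac{2^i-1}{2^d},\qquad\xi(g_j)=0,\qquad\phi_j=\mathbf 1_{g_j}+\varepsilon\mathbf 1_{b_j},$$
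and let $V=\mathrm{span}(1,\xi,\phi_1,\dots,\phi_{d-1})$. Let $W$ be the space of mean-zero functions that are constant on the level sets of $\xi$. Each level has mass $1/(d+1)$, so we identify $W$ with the vectors $(z_0,\dots,z_d)$ of sum zero.

*Step 1: a minority can produce any small score in $W$.* The vectors $S_{t\beta\xi}$ for $t\in(0,1]$ lie in $W$ and do not depend on $\varepsilon$. Suppose that $z\in W$ is orthogonal to all of them. By (1),
$$\sum_{i>j}(z_i-z_j)\,T(t\beta(\xi_i-\xi_j))=0$$
for $t\in(0,1]$, and by analyticity for all $t>0$. The differences $\xi_i-\xi_j$ are distinct. The functions $t\mapsto T(ct)$ for distinct $c>0$ are linearly independent, since $1-T(ct)\sim2e^{-ct}$ as $t\to\infty$. So $z=0$, and the vectors $S_{t\beta\xi}$ span $W$.

Users with utilities $t\xi$ and $t(1-\xi)$ have scores $\pm S_{t\beta\xi}$. Mixtures of these users therefore realize every score in a fixed neighborhood of $0$ in $W$.

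*Step 2: cancelling the majority.* Fix $j$ and let $S=S_{\beta\phi_j}$. This score is $O(\varepsilon)$ on each $b_i$ and is bounded by one everywhere. Thus $\langle\xi,S\rangle=O(\varepsilon)$, and $\langle\phi_k,S\rangle=O(\varepsilon^2)$ for every $k$. The conditions $z\in W$ and $S-z\perp V$ form the square linear system
$$\sum_iz_i=0,\qquad\sum_i\xi_iz_i=O(\varepsilon),\qquad\varepsilon z_0+\frac{z_k}{d+1}=O(\varepsilon)\quad(1\le k\le d-1).$$
Its matrix is invertible at $\varepsilon=0$. For small $\varepsilon$, it therefore has a solution $z=O(\varepsilon)$.

Let $p=C\varepsilon$ for a large constant $C$. By Step 1, some mixture of minority users has score $-(1-p)z/p$. Population $j$ consists of this mixture with weight $p$ and the user $\phi_j$ with weight $1-p$. Its score $(1-p)(S-z)$ is orthogonal to $V$, so $r\equiv0$ by Lemma 2.1. Its average utility is $\mathbf 1_{g_j}+O(\varepsilon)$.

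*Step 3: distortion.* The rule outputs the same $\pi$ for all $d-1$ populations. Put $G=\{g_1,\dots,g_{d-1}\}$ and $\lambda=\min\{1,\tau/\log\varepsilon^{-2}\}$. We claim that $\pi(G)\le(1+o(1))\lambda$.

This is trivial for $\tau=\infty$. Otherwise, the data-processing inequality gives
$$\pi(G)\log\frac1{\mu(G)}\le\tau+H_2(\pi(G)),$$
where $H_2\le\log2$ is the binary entropy. Hence $\pi(G)\to0$ and $H_2(\pi(G))\to0$, which proves the claim.

Since $\varepsilon=o(\lambda)$, some population $j$ has $U(\pi)\le(1+o(1))\lambda/(d-1)$. Mixing $\mu$ with the point mass on $g_j$ at weight $\lambda$ is feasible by convexity, and has utility at least $(1-o(1))\lambda$. The distortion is therefore at least $(1-o(1))(d-1)$. ∎
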